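\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,enumerate,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Convergence Time of Discrete-Time Matrix-Weighted\\
Consensus over Undirected Switching Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies how many iterations matrix-weighted consensus needs, in the worst case, to halve the disagreement of $n$ agents. The graphs are undirected, the common update rate is at most the reciprocal of the Laplacian norm, and the union graph over each successive window of $T$ steps contains a positive spanning tree, where $T$ exceeds a constant. For weights from a fixed finite set of positive semidefinite matrices, the answer depends on whether the orthogonal projections onto their ranges commute. If they do, the time is of order $n^2T$, as for scalar weights, and $O(n^2)$ windows suffice whatever their lengths. If they do not, the time is $O(n^2T^2)$, and for every $\eps>0$ it is $\Omega(n^2T^{2-\eps})$ as long as $T\le e^{cn}$. Exponentially many windows, each of exponential length, can then be necessary. The constants depend on the weight set, the update rate and $\eps$. For unrestricted weights in dimension at least two, with window sums uniformly bounded below on a spanning tree, the time is of order $n^2T^3$.
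\end{abstract}

\section{Introduction}
Many distributed methods for coordination, estimation and optimization rely on agents that repeatedly average their states with those of their neighbors \cite{Jadbabaie2003,Saber2004}. The cost of such a method is governed by the time that averaging takes. For scalar weights this time is well understood. Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis \cite{Nedic2009} considered doubly stochastic updates with positive diagonals and positive entries bounded away from zero. If the union graph over each window of $T$ steps is strongly connected, the disagreement of $n$ agents is halved in $O(n^2T)$ steps, and this order is attained.

Matrix weights allow an edge to couple different coordinates, or to act on a subspace only \cite{Trinh2018}. For the discrete-time protocol, Tran, Trinh and Ahn \cite[Theorem 3]{Tran2020} proved asymptotic average consensus under three conditions: the network switches among finitely many undirected graphs, the update rate is below the reciprocal of the largest Laplacian norm, and the union graphs over windows of bounded length contain positive spanning trees. They also observed that low-rank weights compress the exchanged messages; see \cite{Vogels2020} for low-rank compression in decentralized learning. In continuous time, Pan et al.\ \cite{Pan2020,Pan2021} related consensus and cluster consensus to the integrated Laplacian. Their general sufficient conditions assume a contraction factor per window and do not estimate it. For finitely many graphs, convergence without bounded windows follows from the theory of paracontractions \cite{Elsner1990}.

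These results do not say how the convergence time depends on $n$ and $T$. The argument of \cite{Nedic2009} uses the fact that scalar updates are convex combinations, which fails for matrix weights. Persistent excitation estimates do apply, and Chitour, Mason and Prandi \cite{Chitour2020} proved them optimal for general degenerate gradient flows in a fixed dimension. In the present setting they give $O(n^2T^3)$, which leaves open which matrix weights are as fast as scalar ones.

This paper makes the following contributions for the protocol of \cite{Tran2020}. The convergence times refer to a common update rate of at most the reciprocal of the Laplacian norm, and to $T$ above a constant.
\begin{itemize}
\item Firstly, suppose that all weights are within a fixed factor of diagonal matrices in the semidefinite order. Then each window whose weight sums are bounded below on a spanning tree reduces the disagreement by a factor $1-c/n^2$. The constant is explicit and independent of the window length and the state dimension (Theorem~\ref{thm:diag}). Every fixed finite weight set whose range projections commute therefore has convergence time $\Theta(n^2T)$ (Theorem~\ref{thm:commuting}). The weights themselves need not commute.
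\item Secondly, we prove the converse. Every other fixed finite weight set has convergence time $O(n^2T^2)$, and $\Omega(n^2T^{2-\eps})$ for $T\le e^{c_\eps n}$ (Theorem~\ref{thm:noncommuting}). When windows may have any length, the worst-case number of windows is thus either quadratic or at least exponential in $n$ (Corollary~\ref{cor:dichotomy}).
\item Finally, we show that the order $n^2T^3$ is attained when the weights are unrestricted, apart from a fixed lower bound on their window sums along a spanning tree (Theorem~\ref{thm:arbitrary}). This part adapts known persistent excitation arguments and serves as a comparison.
\end{itemize}

Section~\ref{sec:prelim} states the problem and the tools for lower bounds. Sections~\ref{sec:commuting}, \ref{sec:arbitrary} and \ref{sec:noncommuting} treat commuting ranges, unrestricted weights and non-commuting ranges, respectively. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} closes the paper. The longer proofs are collected in the Appendix.

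\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For symmetric matrices, $\m A\ge\m B$ means that $\m A-\m B$ is positive semidefinite. The \textit{range projection} of $\m A$ is the orthogonal projection onto its range. For a stacked vector $\m x=[\m x_1^\top,\ldots,\m x_n^\top]^\top\in\mb R^{dn}$ with average $\bar{\m x}=\frac1n\sum_i\m x_i$, the \textit{disagreement} is
\[
V(\m x):=\sum_{i=1}^n\|\m x_i-\bar{\m x}\|^2=\frac1n\sum_{i<j}\|\m x_i-\m x_j\|^2 .
\]

\subsection{Switching Matrix-Weighted Graph}
There are $n\ge2$ agents with states in $\mb R^d$, $d\ge2$. At time $k$, each pair $\{i,j\}$ carries a symmetric weight $\m A_{ij}(k)=\m A_{ji}(k)\ge0$, which is zero if the pair is not an edge. The Laplacian $\m L(k)$ is the symmetric matrix defined by
\[
\m x^\top\m L(k)\m x=\sum_{i<j}(\m x_i-\m x_j)^\top\m A_{ij}(k)(\m x_i-\m x_j).
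\]
A \textit{window} is a finite set $\mc I$ of consecutive times. Given an update rate $\alpha>0$ and $\gamma\in(0,1]$, the window is \textit{$\gamma$-connected} if the pairs satisfying
\[
\alpha\textstyle\sum_{k\in\mc I}\m A_{ij}(k)\ge\gamma\m I_d
\]
contain a spanning tree. It is \textit{connected} if this holds for some $\gamma$, that is, if its union graph has a positive spanning tree in the sense of \cite{Tran2020}.

\subsection{Problem Formulation}
Each agent follows the law
\begin{equation}\label{eq:law}
\m x_i(k+1)=\m x_i(k)-\alpha\sum_{j\ne i}\m A_{ij}(k)\m z_{ij}(k),
\end{equation}
where $\m z_{ij}:=\m x_i-\m x_j$. Equivalently, $\m x(k+1)=(\m I-\alpha\m L(k))\m x(k)$.

\begin{Assumption}\label{ass:rate}
There is $\eta\in(0,1]$ such that $\alpha\|\m L(k)\|\le2-\eta$ for all $k$.
\end{Assumption}

The update rates of \cite[Theorem 3]{Tran2020} satisfy this with $\eta=1$. Put $E(k):=\alpha\m x(k)^\top\m L(k)\m x(k)$ and $\Delta\m x(k):=\m x(k+1)-\m x(k)$.

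\begin{Lemma}\label{lm:energy}
Under Assumption~\ref{ass:rate}, the average is constant, $\alpha\|\m A_{ij}(k)\|\le1$, and
\begin{gather*}
\|\Delta\m x(k)\|^2\le(2-\eta)E(k),\\
V(\m x(k))-V(\m x(k+1))\ge\eta E(k).
\end{gather*}
\end{Lemma}
\begin{proof}
Summing \eqref{eq:law} over $i$ shows that the average is constant. Testing $\m L(k)$ on vectors with $\m x_i=-\m x_j$ and all other blocks zero gives $2\|\m A_{ij}(k)\|\le\|\m L(k)\|$. The first inequality follows from $\m L^2\le\|\m L\|\m L$. The second holds because $V$ decreases by exactly $2E(k)-\|\Delta\m x(k)\|^2$.
\end{proof}

The \textit{convergence time} of a class of weight sequences is the least $k$ such that $V(\m x(k))\le V(\m x(0))/2$ for every sequence in the class and every $\m x(0)$. We consider two classes. In both, $\alpha\|\m L(k)\|\le1$ for all $k$, and the windows are $[tT,(t+1)T-1]$, $t=0,1,\ldots$.
\begin{enumerate}[({A}.1)]
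\item A finite set $\mc W$ of nonzero positive semidefinite matrices with positive definite sum is fixed, together with $\alpha$ such that $\alpha\|\m A\|\le1/2$ for all $\m A\in\mc W$. All nonzero weights belong to $\mc W$, and every window is connected. The convergence time is denoted by $\tau_{\mc W}(n,T)$.
\item The weights are arbitrary, and every window is $\gamma$-connected. The convergence time is denoted by $\tau_\gamma(n,T)$.
\end{enumerate}
The two conditions on $\mc W$ only say that a connected window is possible and that each weight can be used.

A sum of positive semidefinite matrices has the same null space as the sum of its distinct terms. Let $\gamma_{\mc W}$ be the largest number in $(0,1]$ such that $\alpha\sum_{\m A\in\mc W'}\m A\ge\gamma_{\mc W}\m I_d$ for every $\mc W'\subseteq\mc W$ with positive definite sum. Under (A.1), every window is then $\gamma_{\mc W}$-connected, and each tree edge reaches the level $\gamma_{\mc W}$ using at most $|\mc W|$ times of the window.

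\subsection{Schedules and Their Defect}
A \textit{schedule} is a finite sequence of graphs, each of which is a possibly empty matching whose weights satisfy $\alpha\|\m A\|\le1/2$. Each of its steps has $\alpha\|\m L\|\le1$. Its \textit{matrix} $\m M$ is the transition matrix of \eqref{eq:law} over the schedule. Thus $\|\m M\|\le1$, and the reversed schedule has matrix $\m M^\top$. Connectedness is defined as for windows.

For any $\m M$ with $\|\m M\|\le1$, define the \textit{defect} $\delta_{\m M}\ge0$ by
\begin{align}
\delta_{\m M}(\m y,\m y')^2&:=\|\m y\|^2-\|\m M\m y\|^2+\|\m M\m y-\m y'\|^2\nonumber\\
&=\|\m y\|^2+\|\m y'\|^2-2\m y'^\top\m M\m y .\label{eq:defect}
\end{align}
It is small when $\m M$ takes $\m y$ close to $\m y'$ with little loss of norm.

\begin{Lemma}\label{lm:defect}
The defect has the following properties.
\begin{enumerate}[i)]
\item $\delta_{\m I}(\m y,\m y')=\|\m y-\m y'\|$ and $\delta_{\m M^\top}(\m y',\m y)=\delta_{\m M}(\m y,\m y')$. For block-diagonal $\m M$, the squared defects of the blocks add.
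\item If $\m M\m h=\m M^\top\m h=\m h$, then adding $\m h$ to both arguments does not change $\delta_{\m M}$.
\item $\delta_{\m M'\m M}(\m y,\m y'')\le\delta_{\m M}(\m y,\m y')+\delta_{\m M'}(\m y',\m y'')$.
\item If $\m P_1,\ldots,\m P_N$ are orthogonal projections and $\m y^k=(2\m P_k-\m I)\m y^{k-1}$, then
\[
\delta_{\m P_N\cdots\m P_1}(\m y^0,\m y^N)^2\le\sum_{k=1}^N\|\m y^k-\m y^{k-1}\|^2 .
\]
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{lm:slow}
Let a schedule of length at most $T/2$ have matrix $\m M$. Suppose that $\delta_{\m M}(\m y,\m y)^2\le\beta V(\m y)$, where $\beta>0$ and $V(\m y)>0$. If the schedule is connected and its weights belong to $\mc W$, then $\tau_{\mc W}(n,T)\ge T/(16\beta)$. If it is $\gamma$-connected, then $\tau_\gamma(n,T)\ge T/(16\beta)$.
\end{Lemma}

Both lemmas are proved in Appendix~\ref{app:defect}.

\section{Consensus under Matrix Weights with Commuting Ranges}\label{sec:commuting}
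In this section we show that a large class of matrix weights contracts the disagreement as fast as scalar weights do.

\subsection{Admissible Weights}
Fix an orthonormal basis of $\mb R^d$ and a number $\kappa\ge1$. A weight $\m A$ is \textit{$\kappa$-diagonal} if
\begin{equation}\label{eq:kappa}
\m D\le\m A\le\kappa\m D
\end{equation}
for some $\m D\ge0$ that is diagonal in this basis. The matrix $\m D$ depends on $\m A$ and may be singular.

We say that $\mc W$ has \textit{commuting ranges} if the range projections of its members commute pairwise. These projections are then diagonal in one orthonormal basis. Take $\m D$ to be the range projection of $\m A$ times the smallest positive eigenvalue $\lambda^+_{\min}(\m A)$. This shows that all members of $\mc W$ are $\kappa_{\mc W}$-diagonal, where
\[
\kappa_{\mc W}:=\max_{\m A\in\mc W}\|\m A\|/\lambda^+_{\min}(\m A).
\]

\subsection{Convergence Analysis}
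\begin{Theorem}\label{thm:diag}
Suppose that Assumption~\ref{ass:rate} holds and that all weights are $\kappa$-diagonal in one orthonormal basis. Let $0=k_0<k_1<\cdots$ be such that each window $[k_t,k_{t+1}-1]$ is $\gamma$-connected. Then, for all $\m x(0)$ and all $t\ge0$,
\[
V(\m x(k_t))\le\Big(1-\frac{\eta\gamma}{19\kappa n^2}\Big)^tV(\m x(0)).
\]
In particular, the agents reach the average consensus.
\end{Theorem}
\begin{proof}
The proof is in Appendix~\ref{app:diag}.
\end{proof}

The windows need not have bounded length, the weights may take infinitely many values, and the factor does not involve $d$. For finite weight sets, the resulting order is exact.

\begin{Theorem}\label{thm:commuting}
Under (A.1), suppose that $\mc W$ has commuting ranges. Then, for all $n\ge2$ and $T\ge4|\mc W|$,
\[
\frac{n^2T}{512|\mc W|^2}\le\tau_{\mc W}(n,T)\le\frac{20\kappa_{\mc W}}{\gamma_{\mc W}}\,n^2T .
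\]
\end{Theorem}
\begin{proof}
The proof is in Appendix~\ref{app:commuting}.
\end{proof}

\begin{Remark}
As in \cite{Nedic2009}, the proof of Theorem~\ref{thm:diag} compares the decrease of $V$ with the squared gaps between sorted states. With scalar weights, a gap stays empty until an edge crosses it. With matrix weights, an agent can be pushed into a gap by neighbors on its own side. We use a test function supported in each gap to show that this also costs a decrease of $V$ proportional to the squared gap.
\end{Remark}

\section{Consensus under Unrestricted Matrix Weights}\label{sec:arbitrary}
Without structure on the weights, we use a contraction estimate that depends on the window length.

\begin{Lemma}\label{lm:general}
Suppose that Assumption~\ref{ass:rate} holds, and let $\mc I=[k_0,k_0+T-1]$. Suppose that each edge $\{i,j\}$ of a spanning tree has a set $\mc I_{ij}\subseteq\mc I$ of at most $r$ times with $\alpha\sum_{k\in\mc I_{ij}}\m A_{ij}(k)\ge\gamma\m I_d$. Then
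\[
V(\m x(k_0+T))\le\Big(1-\frac{\eta\gamma}{5rTn^2}\Big)V(\m x(k_0)).
\]
\end{Lemma}

\begin{Theorem}\label{thm:arbitrary}
Under (A.2), for all $n,d\ge2$, $\gamma\in(0,1]$ and $T\ge96$,
\[
10^{-7}\,n^2T^3/\gamma\le\tau_\gamma(n,T)\le6\,n^2T^3/\gamma .
\]
\end{Theorem}

Both statements are proved in Appendix~\ref{app:arbitrary}.

\begin{Remark}
For $r=T$, Lemma~\ref{lm:general} is the usual persistent excitation estimate. The lower bound uses the familiar device of a slowly rotating null space. Theorem~\ref{thm:arbitrary} is thus a discrete network counterpart of \cite[Theorem 1.1]{Chitour2020}. Its slow sequences use more and more distinct weights as $T$ grows, so it gives no lower bound for a fixed $\mc W$.
\end{Remark}

\section{Consensus under Matrix Weights with Non-Commuting Ranges}\label{sec:noncommuting}
We now suppose that two weights $\m B_u,\m B_v\in\mc W$ have range projections $\m Q_u,\m Q_v$ that do not commute. We show that these two weights can bring distant agents together, and separate them again, with almost no decrease of $V$.

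The matrix $\m R:=\m Q_u\m Q_v\m Q_u$ has an eigenvalue $\rho^2$ with $0<\rho<1$. Otherwise $\m X:=(\m I-\m Q_u)\m Q_v\m Q_u$ would satisfy $\m X^\top\m X=\m R-\m R^2=\m 0$. Then $\m Q_v\m Q_u=\m R$ would be symmetric, and the projections would commute. Let $\m u$ be a unit eigenvector for $\rho^2$, and put $\m v:=\m Q_v\m u/\rho$. Then $\|\m v\|=1$ and $\m u^\top\m v=\rho$. On the plane $\Pi:=\mathrm{span}\{\m u,\m v\}$ we have
\begin{equation}\label{eq:plane}
\m Q_u\m z=(\m u^\top\m z)\m u,\qquad\m Q_v\m z=(\m v^\top\m z)\m v .
\end{equation}
This is the classical reduction to a principal angle. Edges with weight $\m B_u$ or $\m B_v$ are called \textit{$\m u$-edges} or \textit{$\m v$-edges}.

\subsection{The Ladder}
Let $w\ge2$ and $H\ge1$ be integers, and put $N:=w^H$. Write $\m u_l:=\m u$ for even $l$ and $\m u_l:=\m v$ for odd $l$. Define
\begin{gather*}
f_{-1}:=0,\qquad f_0:=1,\qquad f_l:=(2/\rho)f_{l-1}-f_{l-2},\\
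\m g_l:=f_l\m u_l-f_{l-1}\m u_{l-1},\qquad R_l:=w^{-l}\m u_l^\top\m g_l .
\end{gather*}
By induction, $0\le f_{l-1}<f_l\le(2/\rho)^l$. Hence $R_0=1$ and
\begin{equation}\label{eq:sizes}
0<R_l\le\big(2/(\rho w)\big)^l,\qquad\|\m g_l\|^2\le2(4/\rho^2)^l .
\end{equation}
The recursion gives $\rho f_l-f_{l-1}=f_{l-1}-\rho f_{l-2}$, that is,
\begin{equation}\label{eq:match}
w^{-l}\m u_{l-1}^\top\m g_l=R_{l-1}/w,\qquad l\ge1 .
\end{equation}
For $1\le l\le H$ and $1\le j\le w$, let $\m p_{l,j}\in\Pi$ be determined by
\[
\m u_l^\top\m p_{l,j}=0,\qquad\m u_{l-1}^\top\m p_{l,j}=(2j-1-w)R_{l-1}/w .
\]
Note that $\m p_{l,w+1-j}=-\m p_{l,j}$. The $j$th segment of level $l$ has \textit{lower end} $\m p_{l,j}-w^{-l}\m g_l$ and \textit{upper end} $\m p_{l,j}+w^{-l}\m g_l$. Level $0$ has one segment, with lower end $-\m u$ and upper end $\m u$.

A \textit{$\m u$-ladder} consists of $2+2wH$ agents, one at each end of each segment. A \textit{$\m v$-ladder} is obtained by exchanging the roles of $\m u$ and $\m v$.

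We prescribe a reference motion of the $\m u$-ladder over $t\in[0,1]$. The \textit{phases of level $l$} are the $w^l$ consecutive intervals of length $w^{-l}$. The two agents of level $0$ traverse their segment at constant speed, in opposite directions, during $[0,1]$.

For $l\ge1$, consider a phase of level $l-1$. At its start, call the level-$l$ agents at lower ends \textit{rising}, and those at upper ends \textit{falling}. This phase consists of $w$ phases of level $l$. In the $j$th of them, the rising agent of segment $j$ and the falling agent of segment $w+1-j$ traverse their segments at constant speed, while the other level-$l$ agents rest. After these $w$ phases each segment again has one agent at each end, so the rule can be repeated.

Let $\m y^k$ be the stacked state at $t=k/N$. During the $k$th phase of level $H$, each level $l$ has one agent $a_l$ moving up and one agent $a_l'$ moving down. Let $\mc F_k$ be the path
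\[
a_0,\ a_1,\ \ldots,\ a_H,\ a_H',\ \ldots,\ a_1',\ a_0' ,
\]
in which $\{a_l,a_{l+1}\}$ and $\{a_l',a_{l+1}'\}$ are $\m u_l$-edges, and $\{a_H,a_H'\}$ is a $\m u_H$-edge. The two edge types alternate along this path. Let $\m P_k$ be the orthogonal projection onto the null space of its Laplacian, acting on the states of all ladder agents.

\subsection{Geometric Interpretation}
Each step of the reference motion is a reflection in the null space of a Laplacian.

\begin{Lemma}\label{lm:ladder}
We have $\m y^k=(2\m P_k-\m I)\m y^{k-1}$ for $1\le k\le N$, and
\[
\sum_{k=1}^N\|\m y^k-\m y^{k-1}\|^2\le\frac{22}{N}\Big(\frac4{\rho^2}\Big)^H .
\]
\end{Lemma}
\begin{proof}
For $l\ge1$, agent $a_l$ has state $\m y_{a_l}=\m p_{l,j}+\theta w^{-l}\m g_l$, where $\theta$ increases linearly from $-1$ to $1$ during the current phase of level $l$. For $l=0$ the same holds with center $\m 0$. In all cases $\m y_{a_l'}=-\m y_{a_l}$ and $\m u_l^\top\m y_{a_l}=\theta R_l$. For $l\ge1$, \eqref{eq:match} gives
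\[
\m u_{l-1}^\top\m y_{a_l}=(2j-1-w+\theta)R_{l-1}/w .
\]
Over a phase of level $l-1$, this quantity increases linearly from $-R_{l-1}$ to $R_{l-1}$. It therefore equals $\m u_{l-1}^\top\m y_{a_{l-1}}$ throughout. Moreover, $\m u_H^\top\m y_{a_H}=0$ in the middle of each phase of level $H$. By \eqref{eq:plane}, the midpoint $(\m y^{k-1}+\m y^k)/2$ lies in the range of $\m P_k$.

Agent $a_l$ has velocity $2\m g_l$, and $a_l'$ has velocity $-2\m g_l$. For any stacked vector $\m x$, put $\m d_l:=\m x_{a_l}-\m x_{a_l'}$. Then
\begin{align*}
&\tfrac N2(\m y^k-\m y^{k-1})^\top\m x=\textstyle\sum_{l=0}^H\m g_l^\top\m d_l\\
&\qquad=\textstyle\sum_{l=0}^{H-1}f_l\m u_l^\top(\m d_l-\m d_{l+1})+f_H\m u_H^\top\m d_H .
\end{align*}
Each term vanishes when $\m x$ is in the range of $\m P_k$, because $\m u_l$ lies in the range of the weight of a $\m u_l$-edge. Hence $\m P_k\m y^{k-1}=\m P_k\m y^k$, and both equal the midpoint. This proves the first claim. The second follows from $\|\m y^k-\m y^{k-1}\|^2=8N^{-2}\sum_l\|\m g_l\|^2$ and \eqref{eq:sizes}.
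\end{proof}

Each level multiplies the number of steps by $w$, whereas the speeds grow at a rate that is independent of $w$. For large $w$, the agents of level $0$ therefore travel a distance $2$ while the sum of squared steps is exponentially small in $H$. By Lemma~\ref{lm:defect}~iv), projections follow this motion closely. Non-commutativity is used twice: $\rho>0$ is needed to define $f_l$, and $\rho<1$ is needed to define $\m p_{l,j}$.

\begin{Remark}
The idea that a long product of a few projections can turn a vector with little loss of norm underlies the divergent products of Paszkiewicz \cite{Paszkiewicz2012} and of Kopeck\'a and M\"uller \cite{Kopecka2014}; see also \cite{Kirchheim2009}. There the subspaces are designed for the purpose. Here they must be null spaces of Laplacians with prescribed weights, and the auxiliary agents must become connected as well.
\end{Remark}

\subsection{Convergence Analysis}
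Fix $\eps\in(0,1)$ and the least integer $w$ with
\begin{equation}\label{eq:w}
w\ge\max\big\{(4/\rho^2)^{1/\eps},\ 2/(\rho(1-\rho))\big\}.
\end{equation}
The sum in Lemma~\ref{lm:ladder} is then at most $22N^{\eps-1}$, and $R_l\le1-\rho$ for $l\ge1$. In this subsection and its proofs, implied constants depend only on $\mc W$, $\alpha$ and $\eps$.

Call $\bm\xi,\bm\xi'\in\Pi$ \textit{$\m u$-adjacent} if $\bm\xi-\bm\xi'$ is a multiple of $\m u$ and $|\m u^\top\bm\xi|,|\m u^\top\bm\xi'|\le1$. Define \textit{$\m v$-adjacent} likewise, and say \textit{adjacent} if either holds. A ladder creates a positive edge between adjacent agents almost for free.

\begin{Lemma}\label{lm:contact}
Let $\m y$ consist of a $\m u$-ladder and two further agents $i,j$ with $\m u$-adjacent states. There is a schedule on these agents, with weights in $\mc W$ and length $O(H^3N)$, in which $\{i,j\}$ has positive definite total weight and whose matrix satisfies $\delta_{\m M}(\m y,\m y)^2=O(HN^{\eps-1})$. The same holds with $\m v$ in place of $\m u$.
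\end{Lemma}
\begin{proof}
The proof is in Appendix~\ref{app:contact}.
\end{proof}

Several ladders can do this for one another's agents, and so connect a whole network.

\begin{Lemma}\label{lm:network}
There is $m=O(H)$ with the following property. For every $n\ge m$, there are a connected schedule on $n$ agents, with weights in $\mc W$ and length $O(H^4N)$, and a vector $\m y$ with $V(\m y)>0$, such that
\[
\delta_{\m M}(\m y,\m y)^2/V(\m y)=O(H^5N^{\eps-1}n^{-2}).
\]
\end{Lemma}
\begin{proof}
The proof is in Appendix~\ref{app:network}.
\end{proof}

\begin{Theorem}\label{thm:noncommuting}
Under (A.1), for all $n\ge2$ and $T\ge4|\mc W|$,
\[
\tau_{\mc W}(n,T)\le(6|\mc W|/\gamma_{\mc W})\,n^2T^2 .
\]
If $\mc W$ does not have commuting ranges, then for every $\eps\in(0,1)$ there are $c_\eps,T_\eps>0$, depending only on $\mc W$, $\alpha$ and $\eps$, such that
\[
\tau_{\mc W}(n,T)\ge c_\eps n^2T^{2-\eps}\quad\text{whenever }T_\eps\le T\le e^{c_\eps n}.
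\]
\end{Theorem}
\begin{proof}
By Lemma~\ref{lm:general} with $r=|\mc W|$, $\gamma=\gamma_{\mc W}$ and $\eta=1$, the disagreement is halved after $\lceil5|\mc W|Tn^2/\gamma_{\mc W}\rceil$ windows. This gives the upper bound.

Let $CH^4w^H$, with $C\ge1$, bound the length in Lemma~\ref{lm:network}. For large $T$, take the largest $H\ge1$ with $2CH^4w^H\le T$. Then $H=O(\log T)$, and maximality gives $N=\Omega(T/\log^4T)$. The requirement $n\ge m$ holds when $T\le e^{cn}$ for a small enough constant $c>0$. Lemmas~\ref{lm:slow} and \ref{lm:network} yield
\[
\tau_{\mc W}(n,T)=\Omega\Big(\frac{n^2TN^{1-\eps}}{H^5}\Big)=\Omega\Big(\frac{n^2T^{2-\eps}}{\log^9T}\Big).
\]
Applying this with $\eps/2$ in place of $\eps$ absorbs the logarithm.
\end{proof}

\begin{Corollary}\label{cor:dichotomy}
Under (A.1), let $\nu(n):=\sup_{T\ge4|\mc W|}\tau_{\mc W}(n,T)/T$ be the worst-case number of windows. If $\mc W$ has commuting ranges, then $\nu(n)=\Theta(n^2)$. Otherwise there is $c>0$ such that $\nu(n)\ge e^{cn}$ for all large $n$.
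\end{Corollary}
\begin{proof}
Use Theorem~\ref{thm:commuting} in the first case. In the second, use Theorem~\ref{thm:noncommuting} with $\eps=1/2$ and $T=\lfloor e^{c_\eps n}\rfloor$.
\end{proof}

\begin{Remark}
These results give a design rule for the compression scheme of \cite[Remark 2]{Tran2020}. A finite weight set retains the scalar order $n^2T$ exactly when there is one orthonormal basis in which every weight is a positive definite block on some subset of the coordinates and zero elsewhere. The subsets may overlap, and the blocks are arbitrary.
\end{Remark}

\section{Examples}\label{sec:examples}
\subsection{Overlapping coordinate blocks}
The four weights used in \cite[Section VI-A]{Tran2020} are
\begin{gather*}
\begin{bmatrix}1&0&0\\0&1.2&0.2\\0&0.2&1\end{bmatrix},\qquad
\begin{bmatrix}1&0.5&0\\0.5&1&0\\0&0&1.3\end{bmatrix},\\
\begin{bmatrix}1&0.2&0\\0.2&1.2&0\\0&0&0\end{bmatrix},\qquad
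\begin{bmatrix}0&0&0\\0&1&0.2\\0&0.2&1.2\end{bmatrix}.
\end{gather*}
The last two do not commute, so the system does not split into scalar ones. All four ranges are coordinate subspaces, however. The second matrix determines $\kappa_{\mc W}=3$ and, for $\alpha\le1/3$, also $\gamma_{\mc W}=\alpha/2$. Consider any network with these weights and $\alpha\|\m L(k)\|\le1$. By Theorem~\ref{thm:diag}, each connected window multiplies $V$ by at most $1-\alpha/(114n^2)$.

\subsection{Two oblique directions}
Let $\mc W=\{\m u\m u^\top,\m v\m v^\top\}$ with $\m u=(1,0)$ and $\m v=(4/5,3/5)$. To illustrate Lemma~\ref{lm:ladder}, take $H=1$ and $w=2$. Then $\m g_1=(1,3/2)$ and $\m p_{1,1}=(-1/2,2/3)$. In the first phase the rising agents move as follows:
\[
a_0:(-1,0)\to(0,0),\qquad a_1:(-1,-\tfrac1{12})\to(0,\tfrac{17}{12}).
\]
Their squared norms sum to $289/144$ both before and after, as they must under a reflection. By Corollary~\ref{cor:dichotomy}, this weight set can require exponentially many windows. If $\m v$ is replaced by $(0,1)$, then $O(n^2)$ windows suffice.

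\section{Conclusion}\label{sec:conclusion}
We bounded the worst-case convergence time of discrete-time matrix-weighted consensus over undirected, jointly connected graphs with a common, sufficiently small update rate. A fixed finite weight set achieves the scalar order $n^2T$ if and only if its range projections commute. For every other finite set, the exponent of $T$ is two for windows up to an exponential length, and for unrestricted weights it is three.

We have not removed the factor $T^{\eps}$ between the bounds of Theorem~\ref{thm:noncommuting}, nor determined the order for non-commuting ranges when $T>e^{c_\eps n}$. These questions remain for future work.

\appendix
\subsection{Proofs of Lemmas \ref{lm:defect} and \ref{lm:slow}}\label{app:defect}
\subsubsection{Lemma \ref{lm:defect}}
Parts i) and ii) follow directly from \eqref{eq:defect}.

For iii), note that $\delta_{\m M}(\m y,\m y')$ is the norm of the vector $((\m I-\m M^\top\m M)^{1/2}\m y,\ \m M\m y-\m y')$, which is linear in $(\m y,\m y')$. Also $\delta_{\m M}(\m h,\m 0)=\|\m h\|$. Applied to $\m M'$, these facts give
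\[
\delta_{\m M'}(\m M\m y,\m y'')\le\|\m M\m y-\m y'\|+\delta_{\m M'}(\m y',\m y'').
\]
Substitute this into the identity
\[
\delta_{\m M'\m M}(\m y,\m y'')^2=\|\m y\|^2-\|\m M\m y\|^2+\delta_{\m M'}(\m M\m y,\m y'')^2
\]
and use $\sqrt{a^2+(b+c)^2}\le\sqrt{a^2+b^2}+c$.

For iv), let $\m x^0:=\m y^0$, $\m x^k:=\m P_k\m x^{k-1}$ and $\m r^k:=\m y^k-\m x^k$. Put
\begin{align*}
\m b^k&:=(\m y^k-\m y^{k-1})/2=(\m P_k-\m I)\m y^{k-1},\\
\m c^k&:=(\m I-\m P_k)\m r^{k-1}.
\end{align*}
Then $\m r^k=\m P_k\m r^{k-1}+\m b^k$ is an orthogonal sum, so $\|\m r^k\|^2=\|\m r^{k-1}\|^2-\|\m c^k\|^2+\|\m b^k\|^2$. Since $\m r^0=\m 0$,
\[
\|\m r^N\|^2+\textstyle\sum_k\|\m c^k\|^2=\sum_k\|\m b^k\|^2 .
\]
Moreover, $(\m I-\m P_k)\m x^{k-1}=-\m b^k-\m c^k$. The squared defect is therefore
\[
\textstyle\sum_k\|\m b^k+\m c^k\|^2+\|\m r^N\|^2\le4\sum_k\|\m b^k\|^2 ,
\]
which proves iv).

\subsubsection{Lemma \ref{lm:slow}}
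If $\beta\ge1/8$, let each window consist of empty graphs followed by the schedule. The state is constant for $k\le T/2$, and $T/2\ge T/(16\beta)$.

If $\beta<1/8$, let each window consist of the schedule, its reverse, and empty graphs. Its matrix $\m M^\top\m M$ is symmetric and preserves the subspace of vectors with zero average. By Lemma~\ref{lm:defect}~ii), we may assume that $\bar{\m y}=\m 0$, and then $\|\m M\m y\|^2\ge(1-\beta)\|\m y\|^2$. Thus $\m M^\top\m M$ has an eigenvector $\m x(0)$ in this subspace with eigenvalue at least $1-\beta$. It follows that
\[
V(\m x(tT))\ge(1-2t\beta)V(\m x(0)).
\]
For $t=\lceil1/(16\beta)\rceil$ we have $2t\beta<3/8$. Since $V$ is non-increasing, it is not halved up to time $tT$.

\subsection{Proof of Theorem \ref{thm:diag}}\label{app:diag}
A common orthogonal change of coordinates preserves $V$ and the form of \eqref{eq:law}, so we may use the standard basis. It suffices to treat one window $\mc I$, starting at time $0$. Put $E:=\sum_{k\in\mc I}E(k)$. By Lemma~\ref{lm:energy}, we need to show that
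\begin{equation}\label{eq:goal}
V(\m x(0))\le19\kappa n^2E/\gamma .
\end{equation}

Let $\m A$ satisfy \eqref{eq:kappa}, and let $\m S$ be diagonal with entries $\pm1$. Then $(\m S\m z)^\top\m A(\m S\m z)\le\kappa\m z^\top\m D\m z\le\kappa\m z^\top\m A\m z$. Applying the Cauchy--Schwarz inequality to $(\m S\m z)^\top\m A\m z$, with suitable signs, gives
\begin{equation}\label{eq:signs}
\textstyle\sum_{l=1}^d|z_l|\,|(\m A\m z)_l|\le\sqrt\kappa\,\m z^\top\m A\m z .
\end{equation}

\subsubsection{Test functions}
A \textit{gap of coordinate $l$} is an open interval $J$ between two consecutive distinct values among $x_{1,l}(0),\ldots,x_{n,l}(0)$. Gaps of different coordinates are regarded as different. The \textit{core} of $J$ is its closed middle half.

Let $\varphi_J$ be the $C^1$ function that vanishes outside $J$ and has second derivative $1$ on the two outer quarters of $J$ and $-1$ inside the core. Then $\varphi_J\ge0$ everywhere, and $\varphi_J\ge|J|^2/32$ on the core. The gaps of one coordinate are disjoint, so $\sum_J|\varphi_J''|\le1$ almost everywhere. Summing over these gaps, we obtain, for all real $a,b$,
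\begin{gather*}
\textstyle\sum_J|\varphi_J'(a)-\varphi_J'(b)|\le|a-b|,\\
\textstyle\sum_J|\varphi_J(b)-\varphi_J(a)-\varphi_J'(a)(b-a)|\le\frac12(b-a)^2 .
\end{gather*}

For a gap $J$ of coordinate $l$, put $F_J(k):=\sum_i\varphi_J(x_{i,l}(k))$, so that $F_J(0)=0$. By \eqref{eq:law} and $\m A_{ij}=\m A_{ji}$, the first-order term of $F_J(k+1)-F_J(k)$ is
\[
-\alpha\sum_{i<j}\big(\varphi_J'(x_{i,l})-\varphi_J'(x_{j,l})\big)(\m A_{ij}\m z_{ij})_l ,
\]
evaluated at time $k$. Sum the absolute values over the gaps of all coordinates. The two estimates above, \eqref{eq:signs} and Lemma~\ref{lm:energy} give
\begin{align}
\sum_J|F_J(k+1)-F_J(k)|&\le\sqrt\kappa E(k)+\tfrac12\|\Delta\m x(k)\|^2\nonumber\\
&\le(\sqrt\kappa+1)E(k).\label{eq:variation}
\end{align}

\subsubsection{Three classes of gaps}
The first class consists of the gaps whose core contains the corresponding coordinate of some agent at some time in $\mc I$. At that time $F_J\ge|J|^2/32$. By \eqref{eq:variation}, the sum of $|J|^2$ over this class is at most $32(\sqrt\kappa+1)E$.

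The second class consists of the remaining gaps whose core is jumped over by some agent in one step of the window. Assign each of them to one such jump. The cores assigned to a jump are disjoint, so the squared length of the jump is at least $\frac14\sum|J|^2$, summed over its gaps. The sum of $|J|^2$ over this class is therefore at most $4\sum_{k\in\mc I}\|\Delta\m x(k)\|^2\le8E$.

For any other gap, each agent stays on one side of the core throughout $\mc I$, and both sides are occupied. Assign the gap to an edge of the spanning tree that joins the two sides. Let $G_{ij,l}$ be the sum of $|J|^2$ over the gaps of coordinate $l$ assigned to $\{i,j\}$. Then $z_{ij,l}(k)^2\ge G_{ij,l}/4$ for all $k\in\mc I$. On a tree edge, the diagonal matrices in \eqref{eq:kappa} satisfy $\alpha\sum_{k\in\mc I}\m D_{ij}(k)\ge(\gamma/\kappa)\m I_d$. Summing over the tree edges, we get
\[
E\ge\alpha\sum_{\{i,j\}}\sum_{k\in\mc I}\m z_{ij}(k)^\top\m D_{ij}(k)\m z_{ij}(k)\ge\frac{\gamma}{4\kappa}\sum_{\{i,j\},\,l}G_{ij,l}.
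\]

Since $\gamma\le1\le\kappa$, the three classes together give
\[
\textstyle\sum_J|J|^2\le(32\sqrt\kappa+40+4\kappa/\gamma)E\le76\kappa E/\gamma .
\]
Each coordinate contributes to $V(\m x(0))$ at most $n/4$ times the square of its spread, and the spread is the sum of fewer than $n$ gap lengths. Hence $V(\m x(0))\le\frac{n^2}4\sum_J|J|^2$, and \eqref{eq:goal} follows.

\subsection{Proof of Theorem \ref{thm:commuting}}\label{app:commuting}
By Theorem~\ref{thm:diag} with $\eta=1$, the disagreement is halved after $\lceil19\kappa_{\mc W}n^2/\gamma_{\mc W}\rceil$ windows. This gives the upper bound.

For the lower bound, take a unit vector $\bm\xi_0$ and put $\m y_i:=i\bm\xi_0$. Then
\begin{equation}\label{eq:line}
V(\m y)=n(n^2-1)/12\ge n^3/16 .
\end{equation}
For each $\m A\in\mc W$, place $\m A$ on the edges $\{i,i+1\}$ with $i$ odd for one step, and on those with $i$ even for one step. This is a connected schedule of length $2|\mc W|$. By \eqref{eq:defect}, each step has squared defect $2\alpha\m y^\top\m L\m y\le n/2$ at $(\m y,\m y)$. Lemma~\ref{lm:defect}~iii) gives $\delta_{\m M}(\m y,\m y)^2\le2|\mc W|^2n$. Now apply Lemma~\ref{lm:slow} with $\beta=32|\mc W|^2/n^2$.

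\subsection{Proofs of Lemma \ref{lm:general} and Theorem \ref{thm:arbitrary}}\label{app:arbitrary}
\subsubsection{Lemma \ref{lm:general}}
Put $E:=\sum_{k\in\mc I}E(k)$ and $b_i:=\max_{k\in\mc I}\|\m x_i(k)-\m x_i(k_0)\|$. The Cauchy--Schwarz inequality and Lemma~\ref{lm:energy} give $\sum_ib_i^2\le2(T-1)E$.

Let $\pi$ be a path in the tree. Stack the vectors $(\alpha\m A_{ij}(k))^{1/2}\m z_{ij}(k_0)$ over $\{i,j\}\in\pi$ and $k\in\mc I_{ij}$, and compare them with the same vectors formed from $\m z_{ij}(k)$. Since $\alpha\|\m A_{ij}(k)\|\le1$ and each vertex meets at most two edges of $\pi$, the triangle inequality gives
\begin{align*}
\Big(\gamma\sum_{\pi}\|\m z_{ij}(k_0)\|^2\Big)^{1/2}
&\le\sqrt E+\Big(r\sum_\pi(b_i+b_j)^2\Big)^{1/2}\\
&\le\big(1+\sqrt{8r(T-1)}\big)\sqrt E\\
&\le3\sqrt{rTE}.
\end{align*}
Any two agents are joined by such a path, so their squared distance at time $k_0$ is at most $9nrTE/\gamma$. Hence $V(\m x(k_0))\le5n^2rTE/\gamma$, and Lemma~\ref{lm:energy} completes the proof.

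\subsubsection{Theorem \ref{thm:arbitrary}}
Lemma~\ref{lm:general} with $r=T$ and $\eta=1$ gives the upper bound.

For the lower bound, put $K:=2\lfloor T/16\rfloor\ge12$ and $\phi:=(48\gamma/K^3)^{1/2}$. Let $\bm\xi_k:=(\cos k\phi,\sin k\phi,0,\ldots,0)$ and $\m A_k:=(\m I_d-\bm\xi_k\bm\xi_k^\top)/(2\alpha)$. On an isolated edge, the weight $\m A_k$ fixes the midpoint of the two states and projects their difference onto $\bm\xi_k$.

Apply $\m A_1,\ldots,\m A_K,\m A_{K-1},\ldots,\m A_0$ to a pair with difference $\bm\xi_0$. The difference becomes $(\cos\phi)^{2K}\bm\xi_0$. By \eqref{eq:defect}, the squared defect of the pair, with its initial state as both arguments, is
\[
1-(\cos\phi)^{2K}\le K\phi^2=48\gamma/K^2 .
\]
The angle $\psi:=K\phi/2$ is at most $1$, so
\[
\alpha(\m A_k+\m A_{k+K/2})\ge\tfrac12(1-\cos\psi)\m I_d\ge\tfrac16\psi^2\m I_d .
\]
Summing over $1\le k\le K/2$ gives $\alpha\sum_{k=1}^K\m A_k\ge\gamma\m I_d$.

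Let $\m y_i:=i\bm\xi_0$. Run this sequence on the edges $\{i,i+1\}$ with $i$ odd, and then on those with $i$ even. The schedule is $\gamma$-connected and has length $4K\le T/2$. Lemma~\ref{lm:defect} gives $\delta_{\m M}(\m y,\m y)^2\le96n\gamma/K^2$. By \eqref{eq:line}, Lemma~\ref{lm:slow} applies with $\beta=1536\gamma/(nK)^2$. Since $K\ge T/16$, the lower bound follows.

\subsection{Proof of Lemma \ref{lm:contact}}\label{app:contact}
\subsubsection{Realizing the projections}
The $\m u$-edges and the $\m v$-edges of $\mc F_k$ form two matchings, with Laplacians $\m L_u$ and $\m L_v$. Let $h:=2H+2$, and let $\lambda$ be the smallest positive eigenvalue among those of $\alpha\m B_u$ and $\alpha\m B_v$. Write $\m Q_{ij}$ for the range projection of the weight of $\{i,j\}$.

Take $\m x$ with $\m P_k\m x=\m 0$. Define $\hat{\m x}$ to agree with $\m x$ off the path and at its first vertex, and to have difference $(\m I-\m Q_{ij})\m z_{ij}$ on each path edge. Then $\hat{\m x}$ is in the range of $\m P_k$, so
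\begin{align*}
\|\m x\|^2\le\|\m x-\hat{\m x}\|^2&\le h^2\textstyle\sum_{\mc F_k}\|\m Q_{ij}\m z_{ij}\|^2\\
&\le(h^2/\lambda)\,\alpha\m x^\top(\m L_u+\m L_v)\m x .
\end{align*}
Put $\m x':=(\m I-\alpha\m L_u)\m x$ and $\m x'':=(\m I-\alpha\m L_v)\m x'$. Let $E_0:=\alpha\m x^\top\m L_u\m x$ and $E_1:=\alpha\m x'^\top\m L_v\m x'$. Since $\|\m x'-\m x\|^2\le E_0$, we have $\alpha\m x^\top\m L_v\m x\le2E_0+2E_1$. Lemma~\ref{lm:energy} with $\eta=1$ now gives
\[
\|\m x\|^2-\|\m x''\|^2\ge E_0+E_1\ge\lambda\|\m x\|^2/(3h^2).
\]
Both steps fix the range of $\m P_k$ pointwise and preserve its orthogonal complement. Thus $O(h^2\log N)=O(H^3)$ alternations give a matrix within $N^{-2}$ of $\m P_k$.

For $0\le k\le k'\le N$, concatenation gives a schedule of length $O(H^3N)$ whose matrix $\m M_{k,k'}$ is within $1/N$ of $\m P_{k'}\cdots\m P_{k+1}$. Every point $\bm\xi$ of a ladder segment satisfies $|\m u^\top\bm\xi|,|\m v^\top\bm\xi|\le1$, so $\|\m y^k\|^2=O(H)$. By \eqref{eq:defect}, Lemma~\ref{lm:defect}~iv) and Lemma~\ref{lm:ladder},
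\begin{equation}\label{eq:sigma}
\delta_{\m M_{k,k'}}(\m y^k,\m y^{k'})^2\le22N^{\eps-1}+O(H/N)\le\sigma^2,
\end{equation}
where $\sigma^2=O(HN^{\eps-1})$ does not depend on $k$ or $k'$.

\subsubsection{Moving an outside agent}
Put $s:=\m u^\top\m y_i$ and $s':=\m u^\top\m y_j$, and assume without loss of generality that $s\le s'$. Then $\m y_i=\bm\zeta+s\m u$ and $\m y_j=\bm\zeta+s'\m u$, where $\m B_u\bm\zeta=\m 0$ by \eqref{eq:plane}. In $\m y^k$, the ladder agent $a_0$ has state $s_k\m u$, where $s_k:=2k/N-1$. Choose $k\le k'$ with $|s_k-s|\le1/N$ and $|s_{k'}-s'|\le1/N$.

Run $\m M_{0,k}$ on the ladder. Then run $\m M_{k,k'}$ with agent $i$ in the place of $a_0$, while $a_0$ rests. Let $\m S$ be the matrix of these two stages. The place of $a_0$ meets only $\m u$-edges. Hence every step of the second stage fixes the vector that equals $\bm\zeta$ at agent $i$ and zero elsewhere. By Lemma~\ref{lm:defect}~ii), the bound \eqref{eq:sigma} applies to this stage, with agent $i$ going from $\bm\zeta+s_k\m u$ to $\bm\zeta+s_{k'}\m u$.

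Let $\m y'$ be the target state of the second stage, with the state of agent $i$ replaced by $\m y_j$. The roundings of $s$ and $s'$ each contribute a defect of at most $1/N$ for the identity matrix. Lemma~\ref{lm:defect}~iii) therefore gives
\[
\delta_{\m S}(\m y,\m y')\le2\sigma+2/N,\qquad\m y_i'=\m y_j' .
\]
Next place each member of $\mc W$ on $\{i,j\}$ for one step. This gives the pair a positive definite total weight, and the matrix $\m C$ of these steps fixes $\m y'$. Finally, run the first two stages in reverse. The whole schedule has matrix $\m M=\m S^\top\m C\m S$, and Lemma~\ref{lm:defect}~i) and iii) give $\delta_{\m M}(\m y,\m y)\le4\sigma+4/N$. The construction is symmetric in $\m u$ and $\m v$, so the lemma is proved.

\subsection{Proof of Lemma \ref{lm:network}}\label{app:network}
\subsubsection{Chains of adjacent points}
We first join the state $\bm\xi$ of any ladder agent to $\m 0$ by a chain of $O(1)$ points in which consecutive points are adjacent. The states of level $0$ are themselves adjacent to $\m 0$. For the other levels, after exchanging $\m u$ and $\m v$ if necessary, \eqref{eq:sizes} and \eqref{eq:w} give $|\m u^\top\bm\xi|\le1$ and $|\m v^\top\bm\xi|\le1-\rho$.

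The point $\bm\xi_1:=\bm\xi-(\m u^\top\bm\xi)\m u$ is $\m u$-adjacent to $\bm\xi$, and it satisfies $\m u^\top\bm\xi_1=0$ and $|\m v^\top\bm\xi_1|\le1$. The point $\bm\xi_2:=\bm\xi_1-(\m v^\top\bm\xi_1)\m v$ is $\m v$-adjacent to $\bm\xi_1$, and it satisfies $\m v^\top\bm\xi_2=0$ and $|\m u^\top\bm\xi_2|\le\rho$. Continue alternately up to the least odd index $K$ with $\rho^{K-1}\le1-\rho^2$. Then $\m u^\top\bm\xi_K=0$ and $|\m v^\top\bm\xi_K|\le1-\rho^2$, so $\bm\xi_K=q(\m v-\rho\m u)$ with $|q|\le1$. This point is $\m u$-adjacent to $q\m v$, which is $\m v$-adjacent to $\m 0$.

\subsubsection{Blocks}
A \textit{block} consists of a hub agent at $\m 0$, two $\m u$-ladders, two $\m v$-ladders, and a separate relay agent at each intermediate point of each chain. It has $m=O(H)$ agents, and the chains form a spanning tree of the block. Each tree edge joins adjacent states and contains at most one ladder agent. Hence, for each tree edge, the block has a ladder of the required type that contains neither endpoint, and Lemma~\ref{lm:contact} applies. By Lemma~\ref{lm:defect}~ii), it still applies after a common translation of the agents involved.

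\subsubsection{The network}
Let $b:=\lfloor n/m\rfloor\ge n/(2m)$. Take $b$ blocks, and translate the $p$th by $p\m u$. Place the remaining agents, of which there are fewer than $m$, at the first hub. Call the resulting state $\m y$.

We apply Lemma~\ref{lm:contact} in at most $2m$ rounds. In each of the first $m-1$ rounds, every block treats one of its tree edges. The next two rounds join the hubs $p$ and $p+1$, first for odd $p$ and then for even $p$. They use a $\m u$-ladder of block $p$, relative to which the two hubs have the $\m u$-adjacent states $\m 0$ and $\m u$. The last rounds join the remaining agents to the first hub, one at a time.

Within a round, the schedules involve disjoint sets of agents. We run them in parallel, padding the shorter ones with empty graphs, so every graph is still a matching. The complete schedule is connected and has length $O(H^4N)$. By Lemma~\ref{lm:defect}~i), each round has squared defect $O(bHN^{\eps-1})$ at $(\m y,\m y)$. Part iii) then gives
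\[
\delta_{\m M}(\m y,\m y)^2=O(bH^3N^{\eps-1}).
\]

The disagreement of $\m y$ is at least that of any subset of the agents. The hubs give $V(\m y)\ge b(b^2-1)/12$, and the two level-$0$ agents of one ladder give $V(\m y)\ge2$. Thus $V(\m y)\ge b^3/16$ for every $b\ge1$. Since $b=\Omega(n/H)$, the lemma follows.

\end{document}
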